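# On Uniform Stability of Inexact Augmented Lagrangians for Strongly Convex Problems without Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study the augmented Lagrangian method with nondecreasing penalties for minimizing a $\mu$-strongly convex function over a closed convex set subject to linear equalities of rank $m$. The problem may lack multipliers or be infeasible, provided the least violation of the equalities is attained. Suppose that every inner problem is solved only to a projected gradient of norm at most $\mu h$. We show that the squared distance between the $k$-th computed iterate and the $k$-th exact one is at most of the order*

$$\min\{kh^2,\ Rh+h^2\min(m,\log(k+1))\},$$

*where $\mu R^2/2$ bounds the initial dual gap. The conditioning of the constraints does not enter. For a constant penalty and $m\ge2$, this order is the true worst case over the first $k$ steps. For a constant penalty in infinite dimensions, nonincreasing inner tolerances guarantee convergence exactly when they are $o(1/\sqrt{\log k})$. We also prove that the exact iterates depend on the linear term of the cost with the sharp Hölder exponent $1/2$, uniformly in $k$, and we bound the quadratic variation of the SMALSE-M iterates on feasible problems.*

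**Keywords**

Augmented Lagrangians, constraint qualification, error propagation, infeasible problems, quadratic variation, SMALSE-M.

## 1. Introduction

This paper deals with the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega_S,\quad r(x):=Bx-c=o. \tag{1}$$

Here $f$ is a continuous $\mu$-strongly convex function on a real Hilbert space, $\mu>0$, and $\Omega_S$ is a nonempty closed convex set. The bounded linear operator $B\ne O$ maps into another Hilbert space and has rank $m\le\infty$ and adjoint $B^T$.

We assume only that $\|r\|$ attains its minimum on $\Omega_S$. This holds if Eq. (1) is feasible or if $\Omega_S$ is bounded. The least residual $d$ is then unique, and so is the solution

$$\bar x=\arg\min\{f(x): x\in\Omega_S,\ r(x)=d\} \tag{2}$$

of the nearest feasible problem. The model case, which includes QP and QCQP problems of contact mechanics, is

$$f(x)=\tfrac12x^TAx-b^Tx,\qquad \mu=\lambda_{\min}(A),\qquad c=o,\qquad o\in\Omega_S. \tag{3}$$

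The augmented Lagrangian method goes back to Hestenes [10] and Powell [13]. Rockafellar [14] identified it with a dual proximal point method and treated summable errors in the inner problems. For the variants SMALBE and SMALSE-M, Dostál and his coauthors (see [6] or [8]) proved a property they call optimality: the work needed to make the KKT residuals small does not depend on the conditioning of the equality constraints. Recent complexity bounds, such as those of [17], also concern the residuals and assume that a multiplier exists.

Dostál and Beremlijski [7] turned to the iterates themselves and obtained their convergence without constraint qualification. Infeasible problems were also studied in [3], [4], and [1]. The last of these admits general convex data and errors that satisfy weighted summability conditions. For errors that do not decay, Devolder, Glineur, and Nesterov [5] bound the dual value at an averaged point in terms of the distance to a dual solution.

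These results leave open whether anything like optimality holds for the iterates. A uniform rate is impossible: minimizing $\frac12x^2-x$ subject to $\sigma x=0$ gives $x^k=(1+\varrho\sigma^2)^{-k}$, where $\varrho$ is the penalty. Thus the method may run arbitrarily long, with an error in every inner solve and with multipliers that may diverge.

Our goal is to determine how far these errors can move the iterates. Let $x^k$ be the exact iterates and $\tilde x^k$ those computed with projected gradients of norm at most $\mu h$. We prove that

$$\|\tilde x^k-x^k\|^2\le\min\{kh^2,\ 6\Gamma_kh^2+9Rh\},\qquad \Gamma_k=\min\{2m,H_k\}, \tag{4}$$

where $H_k=1+\frac12+\dots+\frac1k$ and $\mu R^2/2$ bounds the initial dual gap. In the model case with zero initial multiplier we can take $R=\|b\|/\mu$, so the constraints enter only through $m$. For a constant penalty and $m\ge2$, Eq. (4) gives the worst deviation over $k$ steps up to an absolute factor, for all values of $k$, $R$, and $h$.

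Errors in $B$, $c$, or the multiplier update are not considered. No comparable bound can hold for them, since $\bar x$ itself can be arbitrarily sensitive to $c$.

To our knowledge Eq. (4) is new, but several ingredients have predecessors.

- For feasible problems, the left inequality in Eq. (10) is essentially the estimate used to prove the Cauchy property in [9] and [11].
- Eq. (13) is a discrete form of the passivity of primal-dual dynamics [16].
- The logarithmic half of Prop. 1 uses the suffix averages of Shamir and Zhang [15]. Koren and Segal [12] asked whether the dimension can replace the logarithm for subgradient methods. We recall that bounds linear in the dimension have since been announced in that setting, and we claim no priority for this type of estimate.
- Without inequality constraints, a logarithmic loss is familiar from parabolic difference equations [2].

## 2. KKT Conditions and Dual Gap

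The augmented Lagrangian for the equality constraints is

$$L(x,\lambda,\varrho)=f(x)+\langle\lambda,r(x)\rangle+\frac\varrho2\|r(x)\|^2 .$$

Let $N(x)$ be the normal cone of $\Omega_S$ at $x$. The *projected gradient* $g^P(x,\lambda,\varrho)$ is the element of least norm in

$$\partial f(x)+N(x)+B^T(\lambda+\varrho r(x)).$$

For smooth separable constraints with nonzero active gradients, it is the sum of the free and chopped gradients used in [7].

Put $u(x)=r(x)-d=B(x-\bar x)$. Since $d$ is the element of least norm in the convex set $r(\Omega_S)$,

$$\langle d,u(x)\rangle\ge0,\qquad x\in\Omega_S. \tag{5}$$

Define

$$G(x,\lambda)=f(x)-f(\bar x)+\langle\lambda,u(x)\rangle,\qquad \Phi(\lambda)=-\min_{x\in\Omega_S}G(x,\lambda),$$

and denote the minimizer by $x(\lambda)$. Strong convexity gives

$$G(x,\lambda)+\Phi(\lambda)\ge\frac\mu2\|x-x(\lambda)\|^2,\qquad x\in\Omega_S. \tag{6}$$

In particular, the *dual gap* $\Phi$ satisfies $\Phi(\lambda)\ge\frac\mu2\|\bar x-x(\lambda)\|^2$. It need not have a minimizer. By Eq. (5),

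$$\Phi(\lambda+td)\le\Phi(\lambda),\qquad t\ge0. \tag{7}$$

**Lemma 1.** *Let $x\in\Omega_S$, $e\in\partial f(x)+N(x)+B^T\lambda$, and $\varepsilon\ge\|e\|^2/(2\mu)$. Then*

$$\|x-x(\lambda)\|\le\|e\|/\mu,\qquad G(x,\lambda)+\Phi(\lambda)\le\varepsilon, \tag{8}$$

*and for every $z$*

$$\langle u(x),\lambda-z\rangle\le\Phi(z)-\Phi(\lambda)+\varepsilon. \tag{9}$$

*Proof:* The first estimate follows from the strong monotonicity of $\partial f+N$. For $y\in\Omega_S$,

$$G(y,\lambda)\ge G(x,\lambda)+\langle e,y-x\rangle+\frac\mu2\|y-x\|^2\ge G(x,\lambda)-\varepsilon,$$

which gives the second. Eq. (9) then follows from

$$\Phi(z)\ge-G(x,z)=-G(x,\lambda)+\langle u(x),\lambda-z\rangle. \qquad\square$$

## 3. Inexact Augmented Lagrangians

We analyze the following scheme.

**Algorithm 1** (Inexact augmented Lagrangians).

> Step 0. {Initialization.} Choose $\tilde\lambda^0=\lambda^0$, penalties $0<\varrho_1\le\varrho_2\le\dots$, and tolerances $\eta_k\ge0$.
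>
> **for** $k=1,2,\dots$ **do**
>
> Step 1. {Inner iteration.} Find $\tilde x^k\in\Omega_S$ with $\|g^P(\tilde x^k,\tilde\lambda^{k-1},\varrho_k)\|\le\eta_k$.
>
> Step 2. {Multiplier update.} Set $\tilde\lambda^k=\tilde\lambda^{k-1}+\varrho_kr(\tilde x^k)$.
>
> **end for**

Step 1 means that there is a vector

$$e^k\in\partial f(\tilde x^k)+N(\tilde x^k)+B^T\tilde\lambda^k,\qquad\|e^k\|\le\eta_k.$$

Any such vector may be used below.

The *exact iterates* $x^k,\lambda^k$ are generated with the same $\lambda^0$ and $\varrho_k$ and with zero tolerances. Thus $x^k=x(\lambda^k)$, and we put $x^0=x(\lambda^0)$. We write

$$u^k=u(x^k),\quad\tilde u^k=u(\tilde x^k),\quad a_k=\Phi(\lambda^k),\quad\tilde a_k=\Phi(\tilde\lambda^k),$$

$$T_k=\varrho_1+\dots+\varrho_k,\quad T_0=0,\quad\varepsilon_k=\eta_k^2/(2\mu),\quad\Delta=\Phi(\lambda^0).$$

Throughout, $R\ge0$ is any number with $\Delta\le\mu R^2/2$. If $\lambda^0=o$, then $\Delta=f(\bar x)-\min_{\Omega_S}f$. In the model case $f(\bar x)\le f(o)=0$ and $f\ge-\|b\|^2/(2\mu)$, so $R=\|b\|/\mu$ is then admissible.

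We first describe the exact iterates.

**Lemma 2.** *Let $v_k=\|r(x^k)\|^2-\|d\|^2$.*

*(i) The sequence $v_k$ is nonincreasing, $\|u^k\|^2\le v_k$, $T_kv_k\le2\Delta$, and $T_kv_k\to0$.*

*(ii) For $0\le j\le k$,*

$$\frac\mu4\|x^k-x^j\|^2\le a_j-a_k\le(T_k-T_j)v_j. \tag{10}$$

*(iii) $x^k\to\bar x$ and $a_k\to0$.*

*Proof:* We use Eq. (9) with $\varepsilon=0$.

(i) By Eq. (5), $v_k=\|u^k\|^2+2\langle d,u^k\rangle\ge\|u^k\|^2$. Adding two instances of Eq. (9) gives

$$0\ge\langle u^k-u^{k-1},\lambda^k-\lambda^{k-1}\rangle=\varrho_k\langle r(x^k)-r(x^{k-1}),r(x^k)\rangle,$$

so $v_k\le v_{k-1}$. Moreover,

$$\frac{\varrho_k}2\big(v_k+\|u^k\|^2\big)=\langle u^k,\lambda^k-\lambda^{k-1}\rangle\le a_{k-1}-a_k. \tag{11}$$

Hence $T_kv_k\le\sum_l\varrho_lv_l\le2\Delta$, and $v_k\to0$. For fixed $i$ and $k>i$ we have $T_kv_k\le T_iv_k+\sum_{l>i}\varrho_lv_l$. It follows that $T_kv_k\to0$.

(ii) All sums below run over $j<l\le k$. Eq. (9) at $(x^j,\lambda^j)$ with $z=\lambda^k$ gives

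$$a_j-a_k\le\sum\varrho_l\langle u^j,d+u^l\rangle\le\sum\frac{\varrho_l}2\big(v_j+\|u^l\|^2\big)\le(T_k-T_j)v_j.$$

By Eq. (5), the inequality $\|u^k\|^2\le v_l$, and Eq. (11),

$$\langle u^k,\lambda^j-\lambda^k\rangle=-\sum\varrho_l\langle u^k,d+u^l\rangle\le\sum\frac{\varrho_l}2\big(\|u^k\|^2+\|u^l\|^2\big)\le a_j-a_k. \tag{12}$$

Eq. (6) at $(x^k,\lambda^j)$ now yields

$$\frac\mu2\|x^k-x^j\|^2\le a_j-a_k+\langle u^k,\lambda^j-\lambda^k\rangle\le2(a_j-a_k).$$

(iii) The numbers $a_k$ decrease to some $a_\infty\ge0$. By Eq. (10), $x^k$ converges to some $x^\infty\in\Omega_S$, and $r(x^\infty)=d$ by (i). Eq. (12) gives

$$f(x^k)-f(\bar x)=-a_k-\langle u^k,\lambda^k\rangle\le a_j-2a_k-\langle u^k,\lambda^j\rangle.$$

Letting $k\to\infty$ and then $j\to\infty$, we get $f(x^\infty)-f(\bar x)\le-a_\infty$. Thus $a_\infty=0$ and $x^\infty=\bar x$. □

To compare the two runs, put $\xi^k=\tilde x^k-x^k$, $\delta^k=\tilde\lambda^k-\lambda^k$, and

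$$D_k=G(x^k,\tilde\lambda^k)+\Phi(\tilde\lambda^k)=\tilde a_k-a_k+\langle u^k,\delta^k\rangle\ge0.$$

**Lemma 3.** *For every $k\ge1$, with sums over $1\le l\le k$,*

$$\mu\sum\|\xi^l\|^2\le\sum\langle e^l,\xi^l\rangle,\qquad\sum\|\xi^l\|^2\le\mu^{-2}\sum\|e^l\|^2, \tag{13}$$

$$\|\delta^k\|^2\le\sum\varrho_l\varepsilon_l,\qquad\sum\varrho_lD_l\le\sum\varrho_l\varepsilon_l. \tag{14}$$

*Proof:* Let $\pi_l=\langle\delta^l,B\xi^l\rangle=\langle\delta^l,\tilde u^l-u^l\rangle$. We have $\delta^0=o$ and $\delta^l-\delta^{l-1}=\varrho_lB\xi^l$, so

$$\|\delta^l\|^2-\|\delta^{l-1}\|^2\le2\varrho_l\pi_l.$$

Summation gives $\|\delta^k\|^2\le2\sum\varrho_l\pi_l$. If we divide by $\varrho_l$ before summing and use that $1/\varrho_l$ is nonincreasing, we also get $\sum\pi_l\ge0$.

Strong monotonicity gives

$$\pi_l\le\langle e^l,\xi^l\rangle-\mu\|\xi^l\|^2\le\varepsilon_l/2. \tag{15}$$

This proves the first inequalities in Eq. (13) and Eq. (14). The second one in Eq. (13) follows by the Cauchy–Schwarz inequality. Finally, Eq. (9) at $(\tilde x^l,\tilde\lambda^l)$ with $z=\lambda^l$ gives $\pi_l\le\varepsilon_l-D_l$, which proves the rest. □

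## 4. Boundedness of Dual Loss

Lemma 3 controls the error only on average. To reach a prescribed iterate, we bound how much dual value the errors can destroy over any number of steps.

**Proposition 1.** *Let $0\le j<k$ and let $\varepsilon_l\le\varepsilon$ for $j<l\le k$. Then*

$$\tilde a_k-\tilde a_j\le\varepsilon\min\{2m,H_{k-j}\}.$$

*Proof:* We remove the drift caused by infeasibility by putting $\nu^l=\tilde\lambda^l-T_ld$. Then $\nu^l-\nu^{l-1}=\varrho_l\tilde u^l\in\operatorname{Im}B$.

For $j\le i<l\le k$, the vector $z=\tilde\lambda^i+(T_l-T_i)d$ satisfies $\tilde\lambda^l-z=\nu^l-\nu^i$, and $\Phi(z)\le\tilde a_i$ by Eq. (7). Thus Eq. (9) gives

$$\|\nu^l-\nu^i\|^2-\|\nu^{l-1}-\nu^i\|^2\le2\varrho_l\langle\tilde u^l,\nu^l-\nu^i\rangle\le2\varrho_l(\tilde a_i-\tilde a_l+\varepsilon).$$

Summing, we get for $j\le i\le t<k$

$$\|\nu^k-\nu^i\|^2-\|\nu^t-\nu^i\|^2\le2\sum_{l=t+1}^k\varrho_l(\tilde a_i-\tilde a_l+\varepsilon). \tag{16}$$

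*The bound $H_{k-j}$.* Let $S_t$ be the mean of $\tilde a_{t+1},\dots,\tilde a_k$ with weights $\varrho_{t+1},\dots,\varrho_k$. Eq. (16) with $i=t$ shows that $\tilde a_t\ge S_t-\varepsilon$.

For $j<t<k$, the number $S_{t-1}$ is a convex combination of $S_t$ and $\tilde a_t$. The weight of $\tilde a_t$ is at most $1/(k-t+1)$, because the penalties are nondecreasing. Hence

$$S_{t-1}\ge S_t-\frac{\varepsilon}{k-t+1}.$$

Since $S_{k-1}=\tilde a_k$, we obtain $\tilde a_j\ge S_j-\varepsilon\ge\tilde a_k-\varepsilon H_{k-j}$.

*The bound $2m$.* Let $m<\infty$ and suppose that $\tilde a_k>\tilde a_j+2m\varepsilon$. For $s=0,\dots,m$, let $t_s$ be the last index $t\in[j,k]$ with $\tilde a_t\le\tilde a_j+2s\varepsilon$. Then $t_0\le\dots\le t_m<k$. Put $w_s=\nu^{t_s}-\nu^k$.

For $q\le s$, apply Eq. (16) with $i=t_q$ and $t=t_s$. As $\tilde a_l>\tilde a_j+2s\varepsilon$ for $t_s<l\le k$,

$$2\langle w_q,w_s\rangle-\|w_s\|^2<2\varepsilon(T_k-T_{t_s})\big(1-2(s-q)\big).$$

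Adding the instance $q=s$ to an instance $q<s$, we find that $\langle w_q,w_s\rangle<0$.

Now put $w_{m+1}=-u(x(\tilde\lambda^k))$. Use Eq. (9) at $(x(\tilde\lambda^k),\tilde\lambda^k)$ with zero error and $z=\tilde\lambda^{t_s}+(T_k-T_{t_s})d$. This gives

$$\langle w_{m+1},w_s\rangle\le\tilde a_{t_s}-\tilde a_k<0,\qquad s=0,\dots,m.$$

The $m+1$ vectors $w_0,\dots,w_m$ lie in $\operatorname{Im}B$, so there is a nontrivial relation $\sum\alpha_sw_s=o$. Its scalar product with $w_{m+1}$ shows that it has coefficients of both signs. The vector

$$w=\sum_{\alpha_s>0}\alpha_sw_s=\sum_{\alpha_q<0}|\alpha_q|w_q$$

then satisfies

$$\|w\|^2=\sum_{\alpha_s>0}\ \sum_{\alpha_q<0}\alpha_s|\alpha_q|\langle w_s,w_q\rangle<0,$$

which is a contradiction. □

## 5. Stability and Convergence

We can now prove the main result. Recall that $\Gamma_k=\min\{2m,H_k\}\ge1$.

**Theorem 1.** *Let the assumptions of Sec. 1 hold, let $\{\tilde x^k\}$ be generated by Alg. 1, and let $\{x^k\}$ be the exact iterates.*

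*(i) If $\eta_l\le\mu h$ for all $l\le k$, then*

$$\|\tilde x^k-x^k\|^2\le\min\{kh^2,\ 6\Gamma_kh^2+9Rh\}.$$

*(ii) If $\{\eta_k\}$ is nonincreasing, then*

$$\limsup_{k\to\infty}\|\tilde x^k-\bar x\|\le\limsup_{k\to\infty}\frac{\eta_k}\mu\Big(1+\sqrt{2+\Gamma_k}\Big).$$

*In particular, $\eta_k^2\log k\to0$ implies $\tilde x^k\to\bar x$, even if $m=\infty$.*

*(iii) Let $\{\tilde x^k\}$ be the exact iterates for the cost $f-\langle e,\cdot\rangle$. Let $\mu\tilde R^2/2$ bound their initial dual gap, $\tilde R\ge0$, and put $h=\|e\|/\mu$. Then for all $k$*

$$\|\tilde x^k-x^k\|^2\le h^2+\sqrt2\,h(R+\tilde R).$$

*In the model case Eq. (3) with $\lambda^0=o$, this gives*

$$\|x^k(\tilde b)-x^k(b)\|^2\le3\mu^{-2}\big(\|b\|+\|\tilde b\|\big)\|\tilde b-b\|. \tag{17}$$

*Proof:* We first select a good index near $k$. For $\tau>0$, consider the indices $j\le k$ with $(1+\tau)T_j>T_k$. Their weights $\varrho_j$ add up to at least $\tau T_k/(1+\tau)$. By Eq. (14), one of them satisfies

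$$D_j\le\Big(1+\frac1\tau\Big)\frac1{T_k}\sum_{l\le k}\varrho_l\varepsilon_l,\qquad T_k-T_j<\tau T_j. \tag{18}$$

(i) The bound $kh^2$ follows from Eq. (13). Put $\varepsilon=\mu h^2/2$. By Lem. 2 and Eq. (14),

$$|\langle u^l,\delta^l\rangle|\le\sqrt{v_lT_l\varepsilon}\le\sqrt{2\varepsilon\Delta},\qquad l\le k.$$

For the index $j$ of Eq. (18), Lem. 2 gives $a_j-a_k\le\tau T_jv_j\le2\tau\Delta$, and Prop. 1 gives $\tilde a_k-\tilde a_j\le\Gamma_k\varepsilon$. Therefore

$$\begin{aligned}D_k&=D_j+(\tilde a_k-\tilde a_j)+(a_j-a_k)+\langle u^k,\delta^k\rangle-\langle u^j,\delta^j\rangle\\&\le(1+\Gamma_k)\varepsilon+\varepsilon/\tau+2\tau\Delta+2\sqrt{2\varepsilon\Delta}.\end{aligned} \tag{19}$$

Taking the infimum over $\tau$, we get $D_k\le(1+\Gamma_k)\varepsilon+4\sqrt{2\varepsilon\Delta}$. By Eq. (6),

$$\|x^k-x(\tilde\lambda^k)\|^2\le2D_k/\mu\le(1+\Gamma_k)h^2+6Rh.$$

By Eq. (8), $\|\tilde x^k-x(\tilde\lambda^k)\|\le h$. The inequality $(s+t)^2\le3s^2+\frac32t^2$ and $\Gamma_k\ge1$ finish the proof.

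(ii) For each $k$, choose $j=j(k)$ by Eq. (18) with $\tau=1$. Since $T_j/j\le T_k/k$ and $2T_j>T_k$, we have $j>k/2$.

The weighted means of $\varepsilon_l$ tend to $\lim\varepsilon_l$, which does not exceed $\varepsilon_j$. Hence $D_j\le2\varepsilon_j+o(1)$ as $k\to\infty$. By Lem. 2 and Eq. (14), $a_j\to0$ and $\langle u^j,\delta^j\rangle^2\le\varepsilon_1T_jv_j\to0$. Thus $\tilde a_j\le2\varepsilon_j+o(1)$.

As $k-j<j$, Prop. 1 gives $\tilde a_k\le(2+\Gamma_j)\varepsilon_j+o(1)$. By Eq. (6) and Eq. (8),

$$\|\tilde x^k-\bar x\|\le\frac{\eta_k}\mu+\sqrt{\frac{2\tilde a_k}\mu}\le\frac{\eta_j}\mu\Big(1+\sqrt{2+\Gamma_j}\Big)+o(1).$$

(iii) The sequence $\tilde x^k$ is a run of Alg. 1 for $f$ with $e^k=e$. Both problems have the same $d$. Applying Lem. 2 to each of them gives

$$\|u^k\|+\|\tilde u^k\|\le(R+\tilde R)\sqrt{\mu/T_k}.$$

By Eq. (14), $\|\delta^k\|\le h\sqrt{\mu T_k/2}$. Eq. (15) now yields

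$$\|\xi^k\|^2\le h\|\xi^k\|+h(R+\tilde R)/\sqrt2,$$

and the claim follows from $2h\|\xi^k\|\le h^2+\|\xi^k\|^2$. In the model case take $R=\|b\|/\mu$ and $\tilde R=\|\tilde b\|/\mu$. Then $h\le R+\tilde R$, which gives Eq. (17). □

For $m<\infty$, statement (ii) shows that a fixed tolerance $\eta$ leaves a limiting error of at most $(1+\sqrt{2m+2})\eta/\mu$. Applied to a nonincreasing majorant of the tolerances, it also recovers the convergence under $\eta_k\to0$ stated in [7].

Adaptive precision control gives more. Define the *quadratic variation* $V$ of the iterates by

$$V^2=\sup_{1\le k_0<k_1<\dots}\ \sum_{i\ge1}\|\tilde x^{k_i}-\tilde x^{k_{i-1}}\|^2.$$

Along any subsequence, at most $V^2/t^2$ increments have length at least $t>0$.

In our numbering, SMALSE-M is Alg. 1 with $\varrho_k=\varrho$ and $\eta_k=\min\{M_k\|r(\tilde x^k)\|,\eta\}$. Given $M_1>0$ and $0<\beta<1$, it sets $M_{k+1}=\beta M_k$ if $k>1$, $M_k=M_{k-1}$, and

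$$L_k<L_{k-1}+\frac\varrho2\|r(\tilde x^k)\|^2,\qquad L_k=L(\tilde x^k,\tilde\lambda^{k-1},\varrho). \tag{20}$$

Otherwise it sets $M_{k+1}=M_k$.

**Theorem 2.** *Under the assumptions of Thm. 1, let $E^2=\sum_{k\ge1}\|\tilde x^k-x^k\|^2$. Then $V\le\sqrt2R+2E$, and $\tilde x^k\to\bar x$ if $E<\infty$. Moreover:*

*(i) Let Eq. (1) be feasible, let $\tilde x^k$ be generated by SMALSE-M, and let $p\ge0$ be the least integer with $\beta^pM_1\le\sqrt{\varrho\mu}$. Then*

$$E^2\le\frac{M_1^2}{\varrho\mu}\Big(R^2+(2p+1)\frac{\eta^2}{\mu^2}\Big).$$

*(ii) Let $P$ be a bounded symmetric positive semidefinite operator. Starting from any $\tilde x^0$, let $\tilde x^k$ minimize*

$$L(x,\tilde\lambda^{k-1},\varrho_k)+\tfrac12\langle P(x-\tilde x^{k-1}),x-\tilde x^{k-1}\rangle$$

*over $\Omega_S$. Then, whether or not Eq. (1) is feasible,*

$$E^2\le\kappa\|\tilde x^0-x^0\|^2+2\kappa^2R^2,\qquad\kappa=\|P\|/\mu.$$

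*Proof:* By Eq. (10), the squared increments of any subsequence of $x^0,x^1,\dots$ add up to at most $4\Delta/\mu\le2R^2$. The quadratic variation of $\{\xi^k\}$ is at most $2E$. The triangle inequality and Lem. 2 give the first claims.

(i) We bound the residuals by the usual argument for these algorithms (see [6] or [8]). Put $q_k=\frac\varrho2\|r(\tilde x^k)\|^2$ and $\varepsilon=\eta^2/(2\mu)$. Since $d=o$,

$$L_k-f(\bar x)=G(\tilde x^k,\tilde\lambda^{k-1})+q_k=G(\tilde x^k,\tilde\lambda^k)-q_k.$$

By Eq. (6) and Eq. (8),

$$q_k-\tilde a_{k-1}\le L_k-f(\bar x)\le\frac{\|e^k\|^2}{2\mu}-\tilde a_k-q_k.$$

Consequently, for $k>1$,

$$L_k-L_{k-1}-q_k\ge q_{k-1}-\frac{\|e^{k-1}\|^2}{2\mu}.$$

The right-hand side is at least $-\varepsilon$, and it is nonnegative if $M_{k-1}^2\le\varrho\mu$. So $M_k$ is reduced at most $p$ times. Each step at which Eq. (20) holds either causes a reduction or directly follows one, so there are at most $2p$ such steps.

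Summing and using $L_k\le f(\bar x)+\varepsilon$ and $L_1\ge f(\bar x)-\Delta+q_1$, we get

$$\sum_{k\ge1}q_k\le\Delta+(2p+1)\varepsilon.$$

It remains to insert $\|e^k\|^2\le2M_1^2q_k/\varrho$ into Eq. (13).

(ii) This is a run of Alg. 1 with

$$e^k=-P(\xi^k-\xi^{k-1})-P(x^k-x^{k-1}).$$

Let $E_n^2=\sum_{k=1}^n\|\xi^k\|^2$. We have

$$\sum_{k=1}^n\langle P(\xi^k-\xi^{k-1}),\xi^k\rangle\ge-\tfrac12\langle P\xi^0,\xi^0\rangle,\qquad\sum_{k\ge1}\|x^k-x^{k-1}\|^2\le2R^2.$$

Thus Eq. (13) gives

$$E_n^2\le\frac\kappa2\|\xi^0\|^2+\sqrt2\kappa RE_n\le\frac\kappa2\|\xi^0\|^2+\kappa^2R^2+\frac12E_n^2.$$

The claim follows as $n\to\infty$. □

For a quadratic cost and a constant penalty, take $P=\alpha^{-1}I-A-\varrho B^TB$ with $0<\alpha\le\|A+\varrho B^TB\|^{-1}$. Then (ii) covers a single gradient projection step per multiplier update.

**Remark 1.** *The inexact Uzawa method with a step $0<\alpha<\mu/\|B\|^2$ is Alg. 1 with $\varrho_k=\alpha$ for the cost $f-\frac\alpha2\|r\|^2$. This cost has modulus $\mu-\alpha\|B\|^2$ and the same $\bar x$. Thus Thm. 1 applies with this modulus and the corresponding $R$.*

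**Remark 2.** *A dual form of Eq. (4) holds without strong convexity. Let $f$ be continuous and convex, let $\Omega_S$ be bounded, and let $\eta_k\le\eta$. Choose all minimizers arbitrarily and put $\varepsilon=\eta\operatorname{diam}\Omega_S$. Then Eq. (9), Lem. 2(i), the right inequality in Eq. (10), and Prop. 1 keep their proofs. The estimate $\pi_l\le\varepsilon-D_l$ gives Eq. (18) and $|\langle u^l,\delta^l\rangle|\le2\sqrt{\varepsilon\Delta}$. The identity in Eq. (19), together with $D_k\ge0$, then yields*

$$|\Phi(\tilde\lambda^k)-\Phi(\lambda^k)|\le(1+\Gamma_k)\varepsilon+5\sqrt{\varepsilon\Delta}.$$

## 6. Examples and Sharpness

Two explicit examples show that the orders of the preceding bounds cannot be improved. Both belong to the model case with $A=I$, $\varrho_k=1$, and $\lambda^0=o$. Other values of $\mu$ and of the constant penalty are obtained by rescaling.

**Example 1.** Let $\Omega_S=\mathbb R^m$, or $\Omega_S=\ell^2$ if $m=\infty$. Let

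$$B=\operatorname{diag}(\sigma_i),\qquad\theta_i=(1+\sigma_i^2)^{-1}=2^{-2^{-i}},\qquad0\le i<m.$$

For $b=o$, the exact iterates vanish. Any sequence of errors can occur, and Steps 1 and 2 give

$$\tilde x^k_i=e^k_i-(1-\theta_i)\sum_{l=1}^k\theta_i^{k-l}e^l_i. \tag{21}$$

Fix $k$ and an integer $n$ with $1\le n\le\min\{m,\log_2k\}$. For $0\le i<n$ and $2^i\le k-l<2^{i+1}$, let $e^l$ be $-h$ times the $i$-th unit vector. Let all other errors vanish. Then

$$\tilde x_i^k=h\big(\theta_i^{2^i}-\theta_i^{2^{i+1}}\big)=h/4\quad(i<n),\qquad\|\tilde x^k-x^k\|^2=nh^2/16.$$

For $k=1$, a single error in the coordinate $i=0$ gives the deviation $h/2$.

For finite $m$ and $b_i=R/\sqrt m$, the exact iterates are $x_i^k=\theta_i^kb_i$. Along the indices $1,2,4,\dots,2^m$, they make $m$ increments of length at least $R/(4\sqrt m)$. So the number $2R^2/t^2$ of increments that Thm. 2 allows for exact iterates has the right order.

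**Example 2.** Fix an integer $K\ge1$ and $h>0$. Consider

$$\min\ \tfrac12\|x\|^2+\beta_1x_1+\beta_2x_2\quad\text{s.t.}\quad x_3\ge0,\quad\sigma_1x_1+x_3=0,\quad\sigma_2x_2-x_3=0,$$

where $\sigma_1,\sigma_2>0$ and

$$\theta=\frac K{K+1},\qquad1+\sigma_i^2=\theta^{-i}\ \ (i=1,2),\qquad\beta_2=\frac{4Kh\,\sigma_2}{\sigma_1(1+\theta^K)}.$$

We compare the exact iterates for $\beta_1=4Kh+t$ with $t=0$ and $t=h$. Note that $\sigma_1^2=1/K$, $\sigma_2^2\le3\sigma_1^2$, and $\frac13<\theta^K\le\frac12$. Hence both vectors $b=(-\beta_1,-\beta_2,0)$ have norm at most $8Kh$.

The iterates are uniquely determined by $x_i^k=-\beta_i-\sigma_i\lambda_i^k$ for $i=1,2$, together with

$$\begin{aligned}x_3^k&=\max\{\lambda_2^k-\lambda_1^k,0\},\\ \lambda_1^k&=\theta(\lambda_1^{k-1}-\sigma_1\beta_1+x_3^k),\\ \lambda_2^k&=\theta^2(\lambda_2^{k-1}-\sigma_2\beta_2-x_3^k).\end{aligned}$$

As long as $x_3$ stays zero, $\lambda_i^k=-(1-\theta^{ik})\beta_i/\sigma_i$, and $\lambda_2^k-\lambda_1^k$ equals

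$$\gamma_k=\sqrt K(1-\theta^k)\Big(t-4Kh\,\frac{\theta^k-\theta^K}{1+\theta^K}\Big).$$

For $k<K$ we have $K(\theta^k-\theta^K)\ge\theta^K$, and $4\theta^K>1+\theta^K$. Thus $\gamma_k\le0$ and $x_3^k=0$ in both runs.

At step $K$ the equations give $x_3^K=\gamma_K/(1+\theta+\theta^2)$. This is zero for $t=0$ and at least $h\sqrt K/6$ for $t=h$. Therefore

$$\|x^K(\tilde b)-x^K(b)\|^2\ge Kh^2/36,\qquad\|\tilde b-b\|=h,\qquad\|b\|,\|\tilde b\|\le8Kh. \tag{22}$$

**Theorem 3.** *Let $\mu=\varrho_k=1$ and $\lambda^0=o$.*

*(i) Let $k\ge1$, $2\le m<\infty$, $R\ge0$, and $h>0$. There is a problem of the form Eq. (3) with $A=I$, $\|b\|\le R$, at most $m$ equalities, and at most one sign constraint, and a run of Alg. 1 with $\eta_l=h$, such that*

$$\max_{1\le j\le k}\|\tilde x^j-x^j\|^2\ge10^{-3}\min\{kh^2,\ \Gamma_kh^2+Rh\}.$$

*(ii) No Hölder estimate with an exponent greater than $1/2$ holds for the maps $b\mapsto x^k(b)$ on the unit ball of $\mathbb R^3$ uniformly in $k$ and $B$, even for two equalities and one sign constraint.*

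*(iii) A nonincreasing sequence $\{\eta_k\}$ guarantees $\tilde x^k\to\bar x$ for all problems admitted in Sec. 1, including those with $m=\infty$, if and only if $\eta_k^2\log k\to0$.*

*Proof:* (i) Use Exm. 1 with $n=\min\{m,\lfloor\log_2k\rfloor\}$, or with the single error if $k=1$. Since $H_k\le1+\lfloor\log_2k\rfloor$, the squared deviation is at least $\Gamma_kh^2/32$. If $R<8h$, this is also at least $\min\{kh^2,Rh\}/256$.

If $R\ge8h$, use also Exm. 2 with $K=\min\{k,\lfloor R/(8h)\rfloor\}$. The run for $\tilde b$ is an admissible inexact run for $b$. By Eq. (22), its squared deviation is at least $\min\{kh^2,Rh\}/576$.

In either case, one of the examples gives at least

$$\frac{\Gamma_kh^2+\min\{kh^2,Rh\}}{608}\ge10^{-3}\min\{kh^2,\ \Gamma_kh^2+Rh\}.$$

(ii) Take $h=1/(8K)$ in Eq. (22). Both vectors $b,\tilde b$ lie in the unit ball, their distance is $h$, and the iterates differ by at least $\sqrt{h/288}$. Now let $K\to\infty$.

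(iii) Sufficiency is Thm. 1(ii). If the condition fails, there are $\gamma>0$ and indices $k_s\ge4$ with $k_{s+1}>2k_s$ and $\eta_{k_s}^2\log k_s\ge\gamma$.

Take Exm. 1 with $m=\infty$ and $b=o$. For every $s$, insert its pattern of errors with

$$k=k_s,\qquad h=\eta_{k_s},\qquad n=\lfloor\log_2k_s\rfloor-1.$$

These patterns lie in the disjoint intervals $(k_s/2,k_s)$, and they are admissible because $\eta_k$ is nonincreasing. All errors have nonpositive components and $e^{k_s}=o$. By Eq. (21), the earlier patterns can only increase the components of $\tilde x^{k_s}$. Hence

$$\|\tilde x^{k_s}-\bar x\|^2\ge\eta_{k_s}^2\big(\lfloor\log_2k_s\rfloor-1\big)/16,$$

which does not tend to zero. □
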